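# Treatment Effect Estimation When Many Covariates Interact with Hidden Confounders: Near-Exact Sample Size and Oracle Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a regression of $m$ responses on $p$ covariates in which $K$ hidden confounders interact linearly with the covariates. The dependence of the confounders on the covariates is not modeled. An oracle that observes the confounders needs $(K+1)(p+1)$ observations. We show that, for $m>K$ and generic covariates, confounders and coefficients, the number of noiseless observations needed without the oracle is
$$(K+1)\Big\{p+1+\max\Big(1,\frac{pK}{m-K}\Big)\Big\}$$
to within $K+2$. The formula is exact when $m\ge (p+1)K$.

We then give a polynomial-time estimator that allows $p$ to be a small constant fraction of the sample size $n$, and $m$ to be as small as a multiple of $\log n$. Under homoscedastic Gaussian noise, its squared error is $1+O_p(m^{-1/2})$ times that of oracle least squares. This result assumes fixed $K$, bounded confounders, a sub-Gaussian design, a well-conditioned oracle regression, and interactions that are jointly pervasive and of effective rank at least a multiple of $\log n$. It needs no sparsity, orthogonality or negative controls. We also treat correlated Gaussian noise and strong main effects. For fixed $n$, generic confounders and pervasive interactions, we obtain Student $t$ inference as $m\to\infty$ at the minimal sample size $(K+1)(p+2)$.

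## 1 Introduction

Hidden variables can bias a treatment effect, and they can also change it from one unit to the next. In gene expression studies, for example, unmeasured environmental factors modify the effects of many genotypes (Fusi et al., 2013). The ideal analysis would observe these factors and include their interactions in the regression. This paper asks how much is lost by not observing them.

Most methods for many responses assume that hidden variables act additively. They separate the effect from the confounding through negative control responses (Gagnon-Bartsch and Speed, 2012), sparse effects (Wang et al., 2017; Du et al., 2023), or orthogonality between effects and loadings (Bing et al., 2022). A different literature shows that variation in the error or confounding mechanism can identify an effect in fixed dimension (Lewbel, 2012; Kivva et al., 2025; Schur et al., 2026).

The closest work is that of Jiang and Ning (2022), who introduced the following model, to which we add an intercept:
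$$Y_i=\mu+A^TX_i+B^TZ_i+\sum_{j=1}^p C_j^TX_{ij}Z_i+E_i,\qquad i=1,\dots,n. \tag{1}$$
The response $Y_i\in\mathbb R^m$ and the covariates $X_i\in\mathbb R^p$, which include the treatment, are observed. The confounder $Z_i\in\mathbb R^K$ is not. For fixed $p$ and constant $\mathrm{Cov}(Z_i\mid X_i)$, they give the per-response error bound $1/n+K\eta/m$, where $\eta$ measures the alignment of $A$ with $B$ and the $C_j$.

Two features restrict their method to small $p$. It fits all $p(p+3)/2$ linear and quadratic terms, so it needs $n\gtrsim p^2$. It also discards $(p+1)K$ directions of the response space, so nothing remains when $m\le(p+1)K$.

We show that neither restriction is inherent in the model. We treat $Z_1,\dots,Z_n$ as unknown values, which may depend on the entire design. The effect matrix of unit $i$ is $A^{(i)}\in\mathbb R^{p\times m}$, with $j$th row $A_{j\cdot}+Z_i^TC_j$. Our targets are these matrices and their average $\bar A$, which equals $A$ when the hidden variables are centered in the sample.

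Theorem 1 locates the generic sample size threshold for all $p$, $K$ and $m>K$. For large $p$, hiding the confounders multiplies the required sample size by about $m/(m-K)$. Under the design and signal conditions of Section 3.2, Theorem 2 shows that a polynomial-time estimator reproduces oracle least squares with $n\gtrsim p$ and $m\gtrsim\log n$.

Several of our tools have precedents.

- Spectral initialization followed by alternating minimization is standard for low-rank problems (Jain et al., 2013). The nearest version is column-wise sensing (Nayer and Vaswani, 2023). There the unknowns are fixed independently of the design, which here would mean no confounding.
- We obtain bounds uniform in the hidden variables from a Hadamard product structure, as Bhojanapalli and Jain (2014) do for matrix completion. We avoid resampling in the spirit of Waldspurger (2018).
- Lemma 2 is related to the linear equations used for one unknown gain vector in blind calibration (Balzano and Nowak, 2007; Li et al., 2016).
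- Lemma 1 is an interpolation statement of the kind studied for Steiner bundles by Huizenga (2013).

Section 2 describes the estimator and Section 3 states the main results. Section 4 treats correlated noise, strong main effects and inference. The proofs are in the appendix.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $M^+$ for the pseudoinverse, and $\circ$ for the entrywise product.

Put $x_i=(1,X_i^T)^T$ and $z_i=(1,Z_i^T)^T$, with coordinates indexed from $0$. The matrices $X,Z,Y,E$ have rows $x_i^T,Z_i^T,Y_i^T,E_i^T$, and $H$ is the projection onto $\mathrm{col}(X)$. If $U$ has rows $u_i^T$, then $X*U$ denotes the matrix with rows $\mathrm{vec}(x_iu_i^T)^T$.

## 2 Debiased Estimator via a Hadamard Product

Let $\Theta_0\in\mathbb R^{(p+1)\times m}$ stack $\mu^T$ and $A$. For $1\le k\le K$, let $\Theta_k$ stack the $k$th rows of $B,C_1,\dots,C_p$, and let $\Theta$ stack $\Theta_0,\dots,\Theta_K$. Define the loading matrix
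$$\Lambda(x)=(\Theta_1^Tx,\dots,\Theta_K^Tx)\in\mathbb R^{m\times K},\qquad \Lambda_i=\Lambda(x_i).$$
Model (1) becomes
$$Y_i=\Theta_0^Tx_i+\Lambda_iZ_i+E_i,\qquad\text{or}\qquad Y=W\Theta+E,\quad W=X*(\mathbf 1,Z). \tag{2}$$
The matrix $A^{(i)}$ consists of the last $p$ rows of $\Theta_0+\sum_kZ_{ik}\Theta_k$.

An invertible affine map of the $Z_i$ can be absorbed into $\Theta$ without changing $W\Theta$ or any $A^{(i)}$. We call this a *reparametrization*. The oracle estimators $\hat A_{\rm or}^{(i)}$ and their average $\hat A_{\rm or}$ are computed from $Z$ and $W^+Y$.

To motivate the method, suppose that $\mathbb E x_ix_i^T=I$, and let $M$ have rows $(\Lambda_iZ_i)^T$. Then
$$X*M=\sum_{k=1}^K\mathrm{diag}(Z_{\cdot k})\,\{X*(X\Theta_k)\}.$$
The matrix in braces does not involve $Z$, and its mean is $\mathbf 1\,\mathrm{vec}(\Theta_k)^T$. It is close to this mean in operator norm when $\Theta_k$ has large effective rank. Hence
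$$X*M\approx\sum_{k=1}^KZ_{\cdot k}\,\mathrm{vec}(\Theta_k)^T$$
simultaneously for all bounded $Z$. The leading eigenvectors of $(X*M)(X*M)^T=(XX^T)\circ(MM^T)$ therefore approximate the hidden variables. In particular, they retain the component of $Z$ in $\mathrm{col}(X)$, which causes the bias and which ordinary PCA of residuals removes.

**Algorithm 1.** *Require:* the data, $K$, a clipping constant $\lambda$, and a number of iterations $T\ge1$.

1. Replace $x_i$ by $(X^TX/n)^{-1/2}x_i$, so that $X^TX=nI$. Set $V_0=X^TY/n$ and $\rho=\lambda\|Y-XV_0\|_F/\sqrt n$. Form $G$ by projecting each row of $Y-XV_0$ onto the ball of radius $\rho$.
2. Reshape the $K$ leading right singular vectors of $X*G$ into matrices $V_1,\dots,V_K$. Initialize $\hat\Theta_k=V_k$ for $0\le k\le K$.
3. Repeat $T$ times, where $\hat\Lambda_i$ denotes the loading matrix of the current $\hat\Theta$:
   - (a) Let $\hat Z_i$ minimize $\|Y_i-\hat\Theta_0^Tx_i-\hat\Lambda_iu\|$ over $\|u\|\le\rho$. Put $\hat W=X*(\mathbf 1,\hat Z)$.
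   - (b) Let $\hat\Theta$ minimize $\|Y-\hat W\Theta\|_F$ subject to $\langle\Theta_k-V_k,V_l\rangle=0$ for $0\le k\le K$ and $1\le l\le K$.
4. Return to the original coordinates. Output the matrices $\hat A^{(i)}$ given by $(\hat\Theta,\hat Z)$ and their average $\hat A$.

The constraints in step 3(b) select one reparametrization. Apart from standard matrix decompositions, the algorithm only solves convex least squares problems.

## 3 Theoretical Results

### 3.1 The sample size threshold

We say that the effects are *determined* if every pair $(\Theta',Z')$ with the same mean matrix $W\Theta$ at the design $X$ is a reparametrization of $(\Theta,Z)$. In that case noiseless data reveal every $A^{(i)}$.

**Theorem 1.** *Let $p,K\ge1$, $m>K$, $n>K$ and $q=pK/(m-K)$. The following hold for Lebesgue-almost every choice of $(X_i,Z_i)_{i\le n}$ and $\Theta$.*

*(a) The effects are determined if $n\ge(K+1)(p+1+\lceil q\rceil)+1$. When $m\ge(p+1)K$, they are determined if $n\ge(K+1)(p+2)$.*

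*(b) If $n<(K+1)\{p+1+\max(q,1)\}$, then a continuum of values of the first row of $\bar A$ is compatible with the same mean matrix.*

The two parts leave at most $K+1$ values of $n$ undecided, and none when $m\ge(p+1)K$. In that case, hiding the confounders costs exactly as many observations as adding one covariate to the oracle regression. At the other extreme, $K+1$ responses suffice for any $p$, with a sample size still linear in $p$.

### 3.2 Rate of convergence

We now fix $K$ and a constant $L\ge1$, and let $n\to\infty$. All other quantities may vary with $n$.

**Assumption 1.** $X_i=\Omega\xi_i$, where the unknown square matrix $\Omega$ has singular values in $[1/L,L]$. The $\xi_i$ are i.i.d. and have independent coordinates with mean zero, variance one and sub-Gaussian norm at most $L$. The $E_i$ are i.i.d. $N(0,\Sigma_E)$, independent of $(X,Z)$, and $\|\Sigma_E\|\le\sigma^2$.

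**Assumption 2.** With probability tending to one, $\max_i\|Z_i\|\le L$ and $\sigma_{\min}(W)\ge\sqrt n/L$.

**Assumption 3.** For some $s,r>0$, the eigenvalues of $\mathbb E\Lambda_i^T\Lambda_i$ lie in $[s^2/L,Ls^2]$, and
$$\|\mathbb E\Lambda_i\Lambda_i^T\|\le s^2/r,\qquad \sigma^2m\le Ls^2 .$$

Assumption 1 allows discrete covariates, such as a centered binary treatment.

Assumption 2 says that the confounders are bounded and the oracle regression is well conditioned. It is the only restriction on how $Z$ depends on $X$. For example, it holds for a suitable constant if the units are i.i.d., $Z_i$ is bounded, $\mathrm{Cov}(Z_i\mid X_i)\succeq cI$ and $p/n$ is small. Indeed, the rows of $W$ are then sub-Gaussian with second moment matrix bounded below.

In Assumption 3, $r$ is the effective number of directions in which the loadings point as the covariates vary. The last inequality is a pervasiveness condition on all the loadings together. If $B$ and the $C_j$ are drawn with i.i.d. $N(0,v^2)$ entries, the assumption holds with high probability with $r\asymp\min(m,p)$, provided $v^2\gtrsim\sigma^2/p$. Each single interaction may thus be weak. Nothing is assumed about $A$.

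**Theorem 2.** *Let Assumptions 1–3 hold with $\Sigma_E=\sigma^2I_m$. There is $\lambda_0(K,L)$ such that, for each fixed $\lambda\ge\lambda_0$, there is $c_0(K,L,\lambda)>0$ with the following property. If*
$$\frac pn+\frac{\log n}{r}\le c_0, \tag{3}$$
*then the output of Algorithm 1 satisfies*
$$\|\hat A-\hat A_{\rm or}\|_F^2=O_p\Big(\frac{\sigma^2p}{n}+\frac{s^2}{4^T}\Big),\qquad \frac1n\sum_{i=1}^n\|\hat A^{(i)}-\hat A^{(i)}_{\rm or}\|_F^2=O_p\Big(\sigma^2+\frac{s^2}{4^T}\Big).$$
*If also $\sigma>0$ and $4^T\ge ns^2/\sigma^2$, then*
$$\frac1m\|\hat A-\bar A\|_F^2=\{1+O_p(m^{-1/2})\}\,\frac1m\|\hat A_{\rm or}-\bar A\|_F^2=O_p\Big(\frac{\sigma^2p}{n}\Big).$$

The squared distance from the oracle, summed over all $m$ responses, is at most of the order of the oracle's error on one response. This remains true when $p/n$ does not vanish. The rate $\sigma^2p/n$ is minimax optimal, since it is the rate of linear regression with $Z$, $B$ and the $C_j$ known.

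If the $Z_i$ are bounded and i.i.d. with mean zero, the population effect is $A$, and $\|\bar A-A\|_F^2=O_p(s^2/n)$.

## 4 Extension to Heteroscedastic and Correlated Noise

### 4.1 Strong main effects

Assumption 3 forces $B$ to be small relative to the combined interactions. A preliminary projection removes this requirement.

**Algorithm 2.** Let $\hat P$ project onto the $K$ leading right singular vectors of $(I-H)Y$. Obtain $\hat Z$ by applying steps 1–3 of Algorithm 1 to $Y(I-\hat P)$. Set $\hat\Theta=\hat W^+Y$ and apply step 4.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let Assumption 3 hold with $B$ replaced by zero. The true $B$ is arbitrary. With constants $\lambda_0$ and $c_0$ of the same form as in Theorem 2, condition (3) implies that Algorithm 2 satisfies*
$$\|\hat A-\hat A_{\rm or}\|_F^2\le\frac1n\sum_{i=1}^n\|\hat A^{(i)}-\hat A^{(i)}_{\rm or}\|_F^2=O_p\Big\{\Big(1+\frac{\|B\|^2}{s^2}\Big)\Big(\sigma^2+\frac{s^2}{n}+\frac{s^2}{4^T}\Big)\Big\}.$$

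Suppose that main effects, interactions and noise have comparable total size, so that $\|B\|^2\asymp s^2\asymp\mathrm{tr}\,\Sigma_E\asymp\sigma^2m$. For $4^T\ge n$, the bound is of order $\sigma^2(1+m/n)$. This is negligible relative to the oracle risk, which is of order $\sigma^2mp/n$, whenever $mp\gg n$.

### 4.2 Inference at the threshold

With enough responses, the threshold in Theorem 1 is attained in the presence of noise. Call $X$ *regular* if its rows contain $K+1$ disjoint groups of $p+2$ vectors such that any $p+1$ vectors in a group are linearly independent. Almost every design with $n\ge(K+1)(p+2)$ is regular. For a binary treatment and one continuous covariate, a group can consist of two treated and two control units.

**Algorithm 3.** Let $\hat\Pi$ be $H$ plus the projection onto the $(p+1)K$ leading left singular vectors of $(I-H)Y$. Take the eigenspace of the $K+1$ smallest eigenvalues of $H\circ(I-\hat\Pi)$, with ties broken so that it contains the null vector $\mathbf 1$. Write it as $\mathrm{col}(\mathbf 1,\hat Z)$ with $\hat Z$ centered. Regress $Y$ on $X*(\mathbf 1,\hat Z)$.

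**Theorem 4.** *Fix $n,p,K$ and a regular design $X$. For almost every $Z$, the following holds. Let $m\to\infty$ by adding responses, with $E_i$ i.i.d. $N(0,\Sigma_E)$ and $\|\Sigma_E\|\le L$. Suppose that the eigenvalues of $DD^T/m$ lie in $[1/L,L]$, where $D$ stacks $\Theta_1,\dots,\Theta_K$. Fix $(j,\ell)$ with $(\Sigma_E)_{\ell\ell}>0$. Then the usual $t$ statistic for $X_j$ and response $\ell$ in Algorithm 3, centered at $\bar A_{j\ell}$, converges in law to Student's $t$ with $n-(p+1)(K+1)$ degrees of freedom.*

All four theorems rely on the bilinear form of (1) and take $K$ as known. When $m<(p+1)K$, Theorem 2 reaches the threshold of Theorem 1 only up to a constant factor. We do not know whether a polynomial-time method can attain the threshold itself in that range.

## Appendix A: Proof of Theorem 1

Put $a=p+1$, $b=K+1$ and $n_1=a+\lceil q\rceil$. *Generic* means outside a proper algebraic subset, so a generic property holds at almost every real point. We repeatedly use the following fact. If the coefficients of a homogeneous linear system are polynomials in some parameters, its solution space has the smallest dimension at generic parameters.

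Generically, every $\Lambda_i$ is injective and the $z_i$ span $\mathbb R^b$. Write $\Theta(x,z)=\sum_{k=0}^Kz_k\Theta_k^Tx$, and for fixed $X$ let $\Phi(\Theta,Z)=W\Theta$. The kernel of the differential $d\Phi$ consists of the solutions of
$$\dot\Theta(x_i,z_i)+\Lambda(x_i)\dot Z_i=0,\qquad i=1,\dots,n. \tag{4}$$
It contains the $Kb$-dimensional space of *trivial* solutions $\dot\Theta(x,z)=\Lambda(x)Uz$, $\dot Z_i=-Uz_i$, where $U$ is $K\times b$.

**Part (a).** First use only $bn_1$ units. Specialize the $Z_i$ to $b$ affinely independent values, each shared by $n_1$ units. Then (4) splits into $b$ separate systems of the form in Lemma 1 below, and each has a $K$-dimensional solution space. Hence the generic kernel has dimension $Kb$. By the theorem on the dimension of fibers, the complex fiber of $\Phi$ through a generic point has dimension $Kb$.

The affine group has dimension $Kb$. It acts on this fiber, and acts freely on the points with $\mathrm{rank}(\mathbf 1,Z')=b$. The orbit of such a point contains a dense open subset of an irreducible component of the fiber. There are therefore finitely many such orbits.

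The fiber has no point with $\mathrm{rank}(\mathbf 1,Z')<b$. Otherwise, each of the infinitely many $b$-dimensional spaces containing $\mathrm{col}(\mathbf 1,Z')$ would give a different orbit of full rank. Thus the whole fiber is a finite union of orbits.

We now add one observation, a device familiar from algebraic compressed sensing (Breiding et al., 2023). An orbit represented by $\Theta'$ is compatible with a new unit $(x,z)$ only if
$$\Theta(x,z)\in\Theta_0'^Tx+\mathrm{col}\,\Lambda'(x).$$
This condition defines a constructible set, so it either fails generically or holds generically. Suppose it holds generically. Then, for generic $x$, the $K$-dimensional plane $\Theta_0^Tx+\mathrm{col}\,\Lambda(x)$ is contained in the plane on the right, and so equals it.

Apply Lemma 1 to $(\Theta_0'-\Theta_0)^T$ and to each $\Theta_k'^T$ with $k\ge1$. It shows that $\Theta'$ arises from $\Theta$ by a reparametrization, which is invertible because $\Lambda'(x)$ has rank $K$. Injectivity of the $\Lambda_i$ then forces the same reparametrization of every $Z_i$. Almost every new unit therefore eliminates all the finitely many false orbits. Fubini's theorem gives the first claim.

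Now let $m\ge aK$ and $n\ge b(p+2)$. Generically, $D$ has full row rank and Lemma 2 applies. Hence $\mathrm{col}(X,W\Theta)=\mathrm{col}(W)$ has dimension $ab$. Any competing $W'$ has $ab$ columns and spans a space containing this one. It must have full column rank and the same column space. Lemma 2 gives $\mathrm{col}(\mathbf 1,Z')=\mathrm{col}(\mathbf 1,Z)$, which proves the second claim.

**Part (b).** The columns of all the $\Lambda(x)$ lie in a common subspace of dimension $m'=\min(m,aK)$. Restrict $\dot\Theta$ to take values there. Then (4) has $abm'+nK$ unknowns and $nm'$ equations. The difference exceeds $Kb$ exactly when
$$n<b\,\frac{am'-K}{m'-K}=b\{a+\max(q,1)\}.$$
So (4) has a nontrivial solution. By Lemma 1 and injectivity of the $\Lambda_i$, this solution satisfies
$$\dot\Theta(x,z)\notin\mathrm{col}\,\Lambda(x)\quad\text{for generic }(x,z). \tag{5}$$

The first row of $\bar A$, written as a column, is $\tau=\Theta(e_1,\bar z)$. Its derivative along a solution of (4) equals $\dot\Theta(e_1,\bar z)$ modulo $\mathrm{col}\,\Lambda(e_1)$. We construct one configuration at which this is nonzero.

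Start from a generic configuration, where $d\Phi$ has maximal rank. For square matrices $g,h$ near the identity, put
$$x_i'=\frac{gx_i}{(gx_i)_0},\quad z_i'=\frac{hz_i}{(hz_i)_0},\quad \Lambda'(x)=\Lambda(g^{-1}x),\quad \dot\Theta'(x,z)=\dot\Theta(g^{-1}x,h^{-1}z).$$
The rank is still maximal. Also $\dot\Theta'(x_i',z_i')\in\mathrm{col}\,\Lambda'(x_i')$, so $\dot\Theta'$ extends to a solution of (4) at the new configuration. If $h_0^T$ is the top row of $h$, then
$$\dot\Theta'(e_1,\bar z')=\dot\Theta\Big(g^{-1}e_1,\ \frac1n\sum_i\frac{z_i}{h_0^Tz_i}\Big).$$
At $h_0=e_0$, the second argument has the invertible derivative $-n^{-1}\sum_iz_iz_i^T$. The pair of arguments therefore covers an open set as $g$ and $h$ vary. By (5), we can choose them so that $\dot\Theta'(e_1,\bar z')\notin\mathrm{col}\,\Lambda'(e_1)$.

Thus the rank of $d(\Phi,\tau)$ exceeds the maximal rank of $d\Phi$ at one configuration, and hence generically. By the constant rank theorem, the real fiber of $\Phi$ near a generic point is a manifold on which $\tau$ is not locally constant. ∎

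**Lemma 1.** *Let $m>K$. For generic $\Lambda$ and generic $x_1,\dots,x_{n_1}$, every solution $(M,u_1,\dots,u_{n_1})$ of the equations $Mx_i=\Lambda(x_i)u_i$ has $u_i\equiv u$ and $Mx\equiv\Lambda(x)u$. In particular, for generic $\Lambda$, if $Mx\in\mathrm{col}\,\Lambda(x)$ for generic $x$, then $Mx\equiv\Lambda(x)u$ for some $u$.*

*Proof.* The equations are unchanged by rescaling the $x_i$. It therefore suffices to give one example, with no restriction on their first coordinates.

Write $\Lambda(x)=\sum_{j=0}^px_jF_j$. Use the points $e_0,\dots,e_p$, with unknowns relabeled $u_0,\dots,u_p$, and $\lceil q\rceil$ further generic points $(1,y)$. Subtract a constant solution so that $u_0=0$. The first $a$ points give $Me_j=F_ju_j$. A further point, with unknown $v$, then gives
$$-F_0v+\sum_{j=1}^py_jF_j(u_j-v)=0. \tag{6}$$

Order the pairs $(j,k)\in\{1,\dots,p\}\times\{1,\dots,K\}$ first by $k$ and then by $j$. Cut the list into $m-K$ consecutive, possibly empty, blocks $S_\ell$ of size at most $\lceil q\rceil$. Say that $k$ *starts* in the block containing $(1,k)$, and let $J_k$ be the set of $j$ with $(j,k)$ in that block. Each block involves at most one $k$ that started earlier.

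Choose the $F_j$ so that the $m$ rows of (6) read
$$-v_k+k\sum_{j\in J_k}y_j(u_{jk}-v_k)=0\quad(k\le K),\qquad \sum_{(j,k)\in S_\ell}y_j(u_{jk}-v_k)=0\quad(\ell\le m-K).$$
With $\pi_k(y)=1+k\sum_{j\in J_k}y_j$, the first $K$ rows give
$$\frac{v_k}{k}=\sum_{j\in J_k}y_j(u_{jk}-v_k)=\frac{\sum_{j\in J_k}y_ju_{jk}}{\pi_k(y)}.$$

Suppose that $u_{jk}=0$ on all blocks before $S_\ell$. Then $v_k=0$ for every $k$ that started earlier. The row for $S_\ell$ becomes $\sum_{(j,k)\in S_\ell}u_{jk}f_{jk}(y)=0$, where $f_{jk}=y_j/\pi_k$ if $k$ starts in $S_\ell$, and $f_{jk}=y_j$ otherwise.

These functions are linearly independent. Indeed, the $\pi_k$ are pairwise nonproportional irreducible polynomials, and none divides a nonzero homogeneous linear form. There are at most $\lceil q\rceil$ functions, so their evaluation matrix at $\lceil q\rceil$ generic points has full column rank. Hence $u_{jk}=0$ on $S_\ell$. By induction, all the unknowns vanish. ∎

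**Lemma 2.** *If $X$ is regular, then for generic $Z$ the matrix $W$ has full column rank and*
$$\{u\in\mathbb R^n:\mathrm{diag}(u)\,\mathrm{col}(X)\subseteq\mathrm{col}(W)\}=\mathrm{col}(\mathbf 1,Z).$$

*Proof.* A vector $u$ belongs to the left side if and only if there are $a\times a$ matrices $M_0,\dots,M_K$ with $(\sum_kz_{ik}M_k)x_i=u_ix_i$ for all $i$. Scalar matrices give a $b$-dimensional space of solutions, with $u\in\mathrm{col}(\mathbf 1,Z)$.

Specialize $Z_i$ to be constant on each of the $b$ groups, with affinely independent values. An $a\times a$ matrix with $a+1$ eigenvectors, any $a$ of them independent, is scalar. So every $M_k$ is scalar, and there are no other solutions. The same specialization gives $W$ full column rank. Both properties then hold generically. ∎

## Appendix B: Proof of Theorem 2

The algorithm is equivariant under rescaling of $Y$ and under invertible linear maps of $x_i$. After rescaling and a well-conditioned reparametrization, we may assume that
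$$s=1,\qquad\mathbb E\Lambda_i^T\Lambda_i=I_K,\qquad\bar Z=0.$$
Centering changes only $\Theta_0$, about which nothing is assumed. We work in the coordinates of step 1. With probability tending to one, this changes Frobenius norms by bounded factors.

Put $\kappa=p/n+(\log n)/r$. The positive constants $C,c$ depend on $K$ and $L$, and also on $\lambda$ once it has been chosen in Lemma 5. The symbol $\epsilon$ denotes any quantity bounded by $C\kappa^c$, which we can make small through the choice of $c_0$. Each $\Theta_k$ has rank at most $\min(m,p+1)$, so Assumption 3 gives
$$r\le C\min(m,p),\qquad \sigma^2\le C/m\le C/r.$$

For a representation $Y=W\Theta+N$, write $\Delta=W^+N$ and $R=N-W\Delta$, and let $\check\Lambda_i$ be the loading matrices of $\Theta+\Delta$. The proof uses Lemmas 3–5 below.

**Proof of the theorem.** We absorb the part of the noise that looks like confounding into the hidden variables. Put
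$$\zeta_i=\Lambda_i^+E_i,\qquad\tilde Z_i=Z_i+\zeta_i,\qquad N_i=E_i-\Lambda_i\zeta_i,\qquad\tilde W=X*(\mathbf 1,\tilde Z).$$
Then $Y=\tilde W\Theta+N$ and $\Lambda_i^TN_i=0$.

By Lemma 3, all the $\Lambda_i$ are well conditioned with probability tending to one. On this event, given $(X,Z,\zeta)$, the $N_i$ are independent centered Gaussian vectors. Their covariances are at most $\sigma^2I$ and have trace $\sigma^2(m-K)$. Also $\max_i\|\zeta_i\|\le C\sigma\sqrt{\log n}\le\epsilon$ with probability tending to one, so $\|\tilde W-W\|\le\epsilon\sqrt n$ by (7).

Lemmas 3 and 4 now verify the conditions of Lemma 5 for $(\tilde Z,N)$, with $h=0$ and $\gamma^2=O_p(\sigma^2p/n)$. Thus the $\hat A^{(i)}$ differ from the effects fitted by least squares on $\tilde W$ by $O_p(\sigma^2p/n+4^{-T})$ in mean square.

It remains to compare this fit with the oracle. We have
$$\tilde W^+Y-W^+Y=(\tilde W^+-W^+)N-W^+(E-N).$$
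The last term has conditional mean square $K\sigma^2\|W^+\|_F^2\le C\sigma^2p/n$. For matrices of full column rank (Stewart and Sun, 1990),
$$\|\tilde W^+-W^+\|_F\le C\max(\|W^+\|,\|\tilde W^+\|)^2\,\|\tilde W-W\|_F .$$
The first term therefore has conditional mean square at most
$$m\sigma^2\|\tilde W^+-W^+\|_F^2\le\frac C{n^2}\sum_i\|x_i\|^2\|\zeta_i\|^2=O_p(\sigma^2p/n).$$
Finally, $\|\bar\zeta\|^2=O_p(\sigma^2/n)$ and $n^{-1}\sum_i\|\zeta_i\|^2=O_p(\sigma^2)$. Together these bounds give the first two claims.

Given $(X,Z)$, the columns of $\hat A_{\rm or}-\bar A$ are independent centered Gaussian vectors whose covariance eigenvalues are of order $\sigma^2/n$. Hence $\|\hat A_{\rm or}-\bar A\|_F^2\asymp\sigma^2mp/n$ with probability tending to one. The triangle inequality gives the last claim. ∎

**Lemma 3.** *Let $N_i=Q_iE_i$, where the orthogonal projection $Q_i$ is a fixed function of $X_i$. Under Assumptions 1 and 3 and condition (3), the following hold with probability tending to one. For all $i$,*
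$$\|x_i\|^2\le Cp,\qquad\|N_i\|\le C,\qquad\|\Lambda_i^T\Lambda_i-I\|\le\epsilon.$$
*For every $t>0$ and every matrix $U$ whose rows satisfy $\|u_i\|\le t$,*
$$\|X*U\|^2\le\|\mathrm{diag}(\|u_i\|)X\|^2\le C(pt^2+t\sqrt n\,\|U\|_F)\le Cnt^2. \tag{7}$$
*For $1\le k,l\le K$,*
$$|\langle\Theta_k,\Theta_l\rangle-1_{\{k=l\}}|\le\epsilon,\qquad\|X*(X\Theta_k)-\mathbf 1\,\mathrm{vec}(\Theta_k)^T\|\le\epsilon\sqrt n,\qquad\|X*N\|\le\epsilon\sqrt n. \tag{8}$$

*Proof.* First use the coordinates $x_i=(1,\xi_i^T)^T$. In them $\Theta_1,\dots,\Theta_K$ are orthonormal and $\|\Theta_k\|^2\le C/r$. We use two standard bounds.

- For a fixed set $S$ of units, all $p+1$ singular values of $X_S$ lie within $C(\sqrt p+t)$ of $\sqrt{|S|}$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2012, Theorem 5.39).
- For a fixed matrix $\Gamma$, we have $|x_i^T\Gamma x_i-\mathrm{tr}\,\Gamma|\le C(\sqrt t\|\Gamma\|_F+t\|\Gamma\|)$ with probability at least $1-4e^{-t}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), with Hoeffding's inequality for the linear terms.

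The second bound, with $\Gamma=\Theta_k\Theta_l^T$, controls $\Lambda_i^T\Lambda_i$. Gaussian tails give $\max_i\|N_i\|\le C\sigma\sqrt{m+\log n}\le C$.

The first bound and a union bound give, for all nonempty $S$,
$$\|X_S\|^2\le C\{p+|S|\log(en/|S|)\}\le C(p+\sqrt{n|S|}).$$
The middle expression with $|S|=1$ controls $\|x_i\|$. For (7), take $t=1$ and $S_v=\{i:\|u_i\|^2>v\}$. Then
$$X^T\mathrm{diag}(\|u_i\|^2)X=\int_0^1X_{S_v}^TX_{S_v}\,dv,\qquad\int_0^1\sqrt{|S_v|}\,dv\le\|U\|_F .$$
This proves the second inequality in (7). The first follows from $|x_i^TMu_i|\le\|u_i\|\|M^Tx_i\|$.

For (8), let $g_i$ be either $\Theta_k^Tx_i$ or $N_i$. Put $\Xi_i=x_ig_i^T-\mathbb E x_ig_i^T$, where the mean is $\Theta_k$ or $0$, and let $\Xi$ have rows $\mathrm{vec}(\Xi_i)^T$. The $\Xi_i$ are i.i.d. and $\mathbb E\|\Xi_i\|_F^2\le Cp$. For $\|M\|_F\le1$, the variance of $\langle\Xi_i,M\rangle$ is at most $C\|M\Theta_k^T\|_F^2$ or $\sigma^2$, and hence at most $C/r$.

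Let $F=\sup_{\|M\|_F\le1}\sum_i|\langle\Xi_i,M\rangle|$. Symmetrization and contraction (Boucheron et al., 2013) give
$$\mathbb EF\le Cn/\sqrt r+C\sqrt{np}\le Cn\sqrt\kappa.$$
Deleting the $i$th term lowers $F$ by at most $|\langle\Xi_i,M^*\rangle|$, where $M^*$ attains the supremum. The Efron–Stein inequality therefore gives
$$\mathrm{Var}\,F\le\mathbb E\|\Xi\|^2\le2\,\mathbb E\big(\|X\|^2\max_i\|g_i\|^2\big)+2n\le Cn\log n,$$
because each $\|g_i\|$ is sub-Gaussian. Since $r\le Cp$, we have $n\kappa\ge c\sqrt{n\log n}$. By Chebyshev's inequality, $F\le Cn\sqrt\kappa$ with probability tending to one.

We split each unit vector $u\in\mathbb R^n$ by the size of its coordinates, as in Adamczak et al. (2010). The set $S=\{i:u_i^2>1/(\alpha n)\}$ has at most $\alpha n$ elements. Using (7) on $S$ and the bound on $F$ outside $S$,
$$\Big\|\sum_iu_i\Xi_i\Big\|_F\le C\sqrt{p+n\sqrt\alpha}+C\sqrt{n\kappa/\alpha}.$$
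Taking $\alpha=\sqrt\kappa$ yields $\|\Xi\|\le\epsilon\sqrt n$.

Finally, $\|X^TX/n-I\|\le\epsilon$. Passing to the coordinates of step 1 therefore preserves all the stated bounds. ∎

**Lemma 4.** *Condition on $X$ and the hidden variables, and suppose that $\sigma_{\min}(W)\ge c\sqrt n$, $\|x_i\|^2\le Cp$ and $\|\Lambda_i\|\le C$. Let the $N_i$ be independent centered Gaussian vectors whose covariances are at most $\sigma^2I$ and have equal traces. Then $\max_{i,k}\|\Delta_k^Tx_i\|\le\epsilon$ with probability tending to one, and*
$$\frac1n\sum_i\mathbb E\|\check\Lambda_i^TR_i-\Lambda_i^TN_i\|^2\le\frac{C\sigma^2p}{n}.$$

*Proof.* We can write $\Delta_k^Tx_i=N^T\alpha$ with $\alpha\in\mathrm{col}(W)$ and $\|\alpha\|^2\le Cp/n$. Gaussian tails bound all these squared norms by $C\sigma^2(m+\log n)p/n\le\epsilon$.

Let $\Pi$ project onto $\mathrm{col}(W)$. Then $R_i-N_i=-N^T\Pi e_i$, so
$$\sum_i\mathbb E\|\Lambda_i^T(R_i-N_i)\|^2\le C\sigma^2\|\Pi\|_F^2\le C\sigma^2p.$$
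Each coordinate of $(\check\Lambda_i-\Lambda_i)^TR_i$ has the form $\alpha^TNN^T\beta$, where $\beta=(I-\Pi)e_i$. Its mean is zero because $\alpha\perp\beta$ and the traces are equal. As a Gaussian quadratic form, it has variance at most $2\sigma^4m\|\alpha\|^2\|\beta\|^2\le C\sigma^2p/n$. ∎

**Lemma 5.** *Suppose that $X^TX=nI$, that $Y=W\Theta+N$, and that (7) and (8) hold. Suppose also that*
$$\max_i(\|Z_i\|+\|\Lambda_i\|+\|N_i\|)\le C,\quad\|\bar Z\|\le\epsilon,\quad\sigma_{\min}(W)\ge c\sqrt n,\quad\max_{i,k}\|\Delta_k^Tx_i\|\le\epsilon,$$
*and that $\sigma_{\min}(\Lambda_i)\ge3/4$ for all but $h\le C$ units. Put*
$$\gamma^2=\frac1n\sum_i\|\check\Lambda_i^TR_i\|^2+\frac hn .$$
*Let $\lambda$ be large and then $c_0$ small. There is a reparametrization $(\Theta^*,Z^*)$ of $(\Theta+\Delta,Z)$, by a map within $\epsilon$ of an orthogonal one, such that after step 3*
$$\sigma_{\min}(\hat W)\ge c\sqrt n,\qquad\|\hat\Theta-\Theta^*\|_F+n^{-1/2}\|\hat Z-Z^*\|_F\le C(\gamma+2^{-T}).$$
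*The unit-level effects of the two pairs differ by at most $C(\gamma+2^{-T})$ in root mean square.*

*Proof.* **Step 1.** Let $M=Y-X\Theta_0$, whose rows are bounded. By (8),
$$\Big\|X*M-\sum_{k=1}^KZ_{\cdot k}\mathrm{vec}(\Theta_k)^T\Big\|\le\epsilon\sqrt n. \tag{9}$$
The sum has rank $K$, and its $K$th singular value is at least $c\sqrt n$. Since $\mathrm{vec}(V_0-\Theta_0)=(X*M)^T\mathbf 1/n$, we get $\|V_0-\Theta_0\|_F\le\epsilon$.

Also $\|X*M\|\ge c\sqrt n$, which by (7) forces $\|M\|_F\ge c\sqrt n$. Hence $c\lambda\le\rho\le C\lambda$, with constants not depending on $\lambda$. Choose $\lambda_0$ so that $\rho$ exceeds both $\max_i\|M_i\|$ and $1+\max_i\|Z_i\|$.

**Step 2.** Projection onto a ball is a contraction, so
$$\|G_i-M_i\|\le\min\{2\rho,\|(V_0-\Theta_0)^Tx_i\|\}.$$
By (7), $\|X*(G-M)\|\le\epsilon\sqrt n$. Combine this with (9) and Wedin's theorem (Stewart and Sun, 1990). After an orthogonal reparametrization, $\|V_k-\Theta_k\|_F\le\epsilon$ for all $k$.

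Put $\check\Theta=\Theta+\Delta$, and note that $\|\Delta\|_F\le\epsilon$. The matrix $(\langle V_l,\check\Theta_k\rangle)_{1\le l,k\le K}$ is within $\epsilon$ of the identity, and $|\langle V_l,\check\Theta_0-V_0\rangle|\le\epsilon$. So a reparametrization within $\epsilon$ of the identity takes $(\check\Theta,Z)$ to a pair $(\Theta^*,Z^*)$ satisfying the constraints of step 3(b). For this pair,
$$Y=W^*\Theta^*+R,\qquad W^{*T}R=0,\qquad\sigma_{\min}(W^*)\ge c\sqrt n.$$
Moreover $\|Z_i^*\|\le\rho$, $\|\Lambda_i^*-\Lambda_i\|\le\epsilon$, $\|R_i-N_i\|\le\epsilon$ and $\|\Theta_k^*-V_k\|_F\le\epsilon$. Hence (7) and (8) give, for $1\le l\le K$,
$$\|X*R\|\le\epsilon\sqrt n,\qquad\|X*(X\Theta_l^*)-\mathbf 1\,\mathrm{vec}(V_l)^T\|\le\epsilon\sqrt n. \tag{10}$$
The coordinates of $\check\Lambda_i^TR_i$ are $\langle x_iR_i^T,\check\Theta_k\rangle$, so (10) also gives $\gamma\le\epsilon$.

**Step 3(a).** Let the current iterate be $\Theta^*+U$, and put $e=\|U\|_F$. The constraints give $\langle U_k,V_l\rangle=0$ for $l\ge1$. Put
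$$J_i=(U_0^Tx_i,\dots,U_K^Tx_i),\qquad d_i=\|J_i\|_F,\qquad\delta_i=\hat Z_i-Z_i^*,$$
so that $\sum_id_i^2=ne^2$. Since $Z_i^*$ is feasible, optimality of $\hat Z_i$ gives
$$\|\hat\Lambda_i\delta_i\|^2\le\delta_i^T\hat\Lambda_i^T(R_i-J_iz_i^*).$$
Suppose that $i$ is not one of the $h$ exceptional units. If $d_i\le1/8$, then $\sigma_{\min}(\hat\Lambda_i)\ge1/2$. If $d_i>1/8$, we use $\|\delta_i\|\le2\rho$. In both cases,
$$\|\delta_i\|\le C\big\{\|\Lambda_i^{*T}R_i\|+\|J_i^TR_i\|+\|\Lambda_i^{*T}J_i\|_F+\min(d_i,1)\,d_i\big\}.$$

The entries of $J_i^TR_i$ are $\langle x_iR_i^T,U_k\rangle$. Those of $\Lambda_i^{*T}J_i$ are $\langle x_ix_i^T\Theta_l^*-V_l,U_k\rangle$. By (10), their squares sum over $i$ to at most $\epsilon ne^2$. By (7),
$$\sum_i\min(d_i,1)^2d_i^2\le\|\mathrm{diag}(\min(d_i,1))X\|^2e^2\le C(p+ne)e^2.$$
The exceptional units contribute at most $4\rho^2h$ to $\sum_i\|\delta_i\|^2$. With $f^2=n^{-1}\sum_i\|\delta_i\|^2$, we conclude that
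$$f\le C\gamma+(\epsilon+C\sqrt e)\,e. \tag{11}$$

**Step 3(b).** By (7), $\|\hat W-W^*\|^2\le C(p+nf)$. Hence $\sigma_{\min}(\hat W)\ge c\sqrt n$ once $f$ is below a small constant. Let the next iterate be $\Theta^*+U'$, with $e'=\|U'\|_F$, and let $\Psi$ have rows $(\Lambda_i^*\delta_i)^T$. Then $Y=\hat W\Theta^*+R-\Psi$. Optimality in the feasible direction $U'$, together with $W^{*T}R=0$, gives
$$\|\hat WU'\|_F^2=\langle(\hat W-W^*)U',R\rangle-\langle\hat WU',\Psi\rangle\le\epsilon nfe'+\|\hat WU'\|_F\|\Psi\|_F. \tag{12}$$
Here we applied (10) to the first inner product, which equals $\sum_{k\ge1}\delta_{\cdot k}^T(X*R)\,\mathrm{vec}(U_k')$. Since $\|\Psi\|_F\le C\sqrt nf$, we obtain $e'\le Cf$.

By (11), there is a constant $c_1>0$ such that, for small $c_0$, the bound $e\le c_1$ implies $e'\le C\gamma+e/2\le c_1$. Initially $e\le\epsilon\le c_1$, so induction gives the stated bounds on $e$ and $f$. The unit-level effects differ by at most $C(\|\hat\Theta-\Theta^*\|_F+\|\delta_i\|)$, which gives the last claim. ∎

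## Appendix C: Proof of Theorem 3

Use the normalization of Appendix B. Let $\Theta_k$ for $k\ge1$, $\Lambda_i$ and $\check\Lambda_i$ now be defined with $B$ replaced by zero. Lemmas 3 and 4 apply with $N=E$. All bounds below hold with probability tending to one. Write $Q=I-\hat P$.

We first show that $BQ$ is small. We have $(I-H)Y=(I-H)ZB+F$, where
$$\|F\|\le\sum_{k=1}^K\|\mathrm{diag}(Z_{\cdot k})X\Theta_k\|+\|E\|\le C\sqrt{n/r}+C\sigma(\sqrt n+\sqrt m)\le\epsilon\sqrt n.$$
Since $(I-H)ZB$ has rank at most $K$, Weyl's inequality gives $\|(I-H)YQ\|\le\|F\|$. Thus $\|(I-H)ZBQ\|\le2\|F\|$. Assumption 2 gives $\sigma_{\min}((I-H)Z)\ge c\sqrt n$, so $\|BQ\|\le\epsilon$.

Next, few loading matrices are damaged by the projection. For $i\ne i'$, condition on $X_i$. Then $(\Theta_k^Tx_i)^T(\Theta_k^Tx_{i'})$ is centered and sub-Gaussian with parameter at most $C\|\Theta_k^Tx_i\|/\sqrt r$. All these inner products are therefore at most $\epsilon$ in absolute value.

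For any set $S$ of $200K^2$ units, the Gram matrix of $(\Theta_k^Tx_i)_{i\in S}$ then has norm at most $2$. As $\hat P$ has rank $K$,
$$\sum_{i\in S}\|\hat P\Lambda_i\|_F^2\le2K^2.$$
So fewer than $200K^2$ units have $\|\hat P\Lambda_i\|>1/10$. For every other unit, the loading matrix $Q(B^T+\Lambda_i)$ of the projected model has smallest singular value at least $3/4$.

The remaining conditions of Lemma 5 also pass to $YQ$. Multiplication by $Q$ does not increase the operator norms in (8) or the norms $\|\Delta_k^Tx_i\|$. The first bound in (8) persists because $\|\Theta_k\hat P\|_F^2\le C/r$. Adding $BQ$ preserves (8), by (7). Lemma 5 is deterministic, so the dependence of $Q$ on the data does not matter.

The vectors defining $\gamma$ in the projected model are
$$\check\Lambda_i^TR_i-\check\Lambda_i^T\hat PR_i+BQR_i .$$
By Lemma 4, the first term has mean square $O_p(\sigma^2)$. The other two have mean square at most $C\|R\|^2/n\le C\|E\|^2/n\le C(\sigma^2+1/n)$. Lemma 5 therefore gives
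$$f^2=n^{-1}\|\hat Z-Z^*\|_F^2=O_p(\sigma^2+1/n+4^{-T}).$$

Apply the reparametrization that defines $Z^*$ to the oracle fit of the full $Y$, and call the result $\Theta^\dagger$. Its loading matrices, and its blocks with $k\ge1$, have Frobenius norm at most $C(1+\|B\|)$. Its residual $R$ satisfies $W^{*T}R=0$ and $\|X*R\|\le\epsilon\sqrt n$.

The calculation (12) thus applies to the final regression, with $\|\Psi\|_F\le C(1+\|B\|)\sqrt nf$. It gives $\|\hat\Theta-\Theta^\dagger\|_F\le C(1+\|B\|)f$. The unit-level effects obey the same bound in root mean square. Restoring the scale $s$ and applying Jensen's inequality completes the proof. ∎

## Appendix D: Proof of Theorem 4

Take $Z$ as in Lemma 2 and center it. Write $W=(X,W_1)$, and let $\Pi$ project onto $\mathrm{col}(W)$. Since $n$ is fixed, entrywise variance calculations give
$$\frac1m(I-H)YY^T(I-H)=(I-H)\Big\{W_1\frac{DD^T}{m}W_1^T+\frac{\mathrm{tr}\,\Sigma_E}{m}I\Big\}(I-H)+O_p(m^{-1/2}).$$
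The matrix $(I-H)W_1$ has full column rank. The leading term therefore has an eigengap bounded away from zero after its first $(p+1)K$ eigenvalues. By the Davis–Kahan theorem, $\hat\Pi\to\Pi$ in probability.

For every $u\in\mathbb R^n$,
$$u^T\{H\circ(I-\Pi)\}u=\|(I-\Pi)\,\mathrm{diag}(u)H\|_F^2 .$$
By Lemma 2, the kernel of this positive semidefinite matrix is exactly $\mathrm{col}(\mathbf 1,Z)$. A second application of the Davis–Kahan theorem shows that the eigenspace selected by Algorithm 3 converges to this kernel.

The $t$ statistic does not depend on which centered basis $\hat Z$ is used. We may therefore take $\hat Z$ to be the projection of $Z$ onto the selected eigenspace, so that $\hat Z\to Z$ in probability. The law of the $\ell$th response does not change with $m$. By the continuous mapping theorem, the statistic differs from the oracle $t$ statistic by $o_p(1)$. The oracle statistic has exactly the stated Student distribution. ∎
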